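# Rescue Craft Allocation as Satisfiability: A Direct Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note simplifies the proof of a theorem of Mucke, Renneke, Seesemann and Engelhardt on the placement of rescue vessels. The theorem says that deciding feasibility is NP-complete, already for two equally fast vessel types and without tides, station restrictions or different kinds of incidents. We read the two vessel types as the two truth values. Stations are then variables, zones are clauses, and an allocation is a truth assignment. The proof needs no auxiliary vessels, no counting and no intermediate NP-complete problem.

*Keywords:* Rescue Craft Allocation, Facility Location, Satisfiability, NP-Completeness

## 1. Introduction

A sea rescue service has to decide which of its vessels to keep in which harbour. Vessels differ in speed, reach and equipment, and some of them cannot leave certain harbours at low tide. Mucke, Renneke, Seesemann and Engelhardt [1] model this decision for the German coast as the Rescue Craft Allocation Problem (RCAP).

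Before response times can be minimized, one needs an allocation under which every incident can be answered at all. The main theorem of [1] states that deciding whether one exists is NP-complete, even when most features of the model are switched off. It is proved there by reduction from Exact Cover by 3-Sets (X3C). One vessel type marks the chosen sets, a second type that reaches no zone fills the other stations, and the size of the fleet enforces the size of the cover.

Our contribution is a proof of the same theorem without these ingredients. Choosing one of two vessel types at a station is a Boolean decision, and requiring that some station reach a zone is a disjunction. A formula in conjunctive normal form can therefore be entered into the model as it stands. The only result we import is Cook's theorem. The proof also shows that the problem stays hard when vessels are in unlimited supply.

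Section 2 reviews earlier work and Section 3 recalls the model. Section 4 contains the proofs. We compare the two reductions in Section 5 and conclude in Section 6.

## 2. Related Work

The closest work is [1], to which both the model and the theorem are due. We know of no other proof written for the RCAP.

The covering view of emergency location goes back to Toregas et al. [2], and Kolen [3] shows that the location set covering problem is NP-hard. Accordingly, X3C can be replaced by Set Cover or Vertex Cover in the argument of [1]. Such a proof still encodes a cardinality bound in the fleet size, and it still starts from a problem whose hardness needs a reduction of its own.

Covering problems in which each site selects one of several coverage patterns are also studied for directional sensors, for instance by Ai and Abouzeid [4]. Cai et al. [5] prove NP-completeness for a scheduling problem of this kind. As we recall it, their argument turns variables into sensors and clauses into targets. Encoding a variable as a two-way choice is a standard idea, and we claim no credit for it. Our observation is that the vessel types of the RCAP already supply this choice.

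## 3. Model

We restate the model of [1], writing $\underline{n}=\{1,\dots,n\}$.

### 3.1. Parameters

An instance has $n$ vessel types, $m$ stations, $f$ incident types and $z$ zones. There are $a_i$ vessels of type $i$, each of speed $v_i$. Four sets describe what the vessels can do:

- $C\subseteq\underline n\times\underline m$ lists which types may be placed at which stations.
- $B\subseteq\underline n\times\underline f$ lists which types can handle which incidents.
- $S\subseteq\underline n\times\underline m\times\underline z$ contains $(i,j,r)$ if type $i$ can reach zone $r$ from station $j$.
- $\mathcal U$ lists the water states. A state $e\subseteq\underline m\times\underline n$ consists of the station-type pairs for which the water is deep enough.

The instance also specifies distances $d_{jr}$, severities $w_k$, incident frequencies $q_{kr}$ and probabilities $\tilde p_e$ of the water states. All sets and tables are given explicitly.

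### 3.2. Feasible Solutions

An *allocation* is a partial map $M$ from stations to vessel types that uses each type $i$ at most $a_i$ times and satisfies $(M(j),j)\in C$ at every occupied station $j$. This is the $b$-matching of [1] written as a map.

A *feasible solution* is an allocation $M$ together with a map $u:\underline f\times\underline z\times\mathcal U\to\underline m$ that selects the responding stations. For every $(k,r,e)$, the station $j=u(k,r,e)$ must be occupied, and its type $i=M(j)$ must satisfy

$$(i,k)\in B,\qquad (j,i)\in e,\qquad (i,j,r)\in S. \tag{1}$$

### 3.3. Objective Function

The RCAP asks for a feasible solution minimizing

$$\sum_{k,r,e}\frac{d_{jr}}{v_{M(j)}}\,w_k\,q_{kr}\,\tilde p_e,\qquad\text{where } j=u(k,r,e).$$

The numbers in this sum have no influence on feasibility. We set them all to $1$ in the constructions below.

## 4. Complexity

We first name the decision problem and the restrictions under which [1] proves it hard.

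**Definition 1.** The *f-RCAP* asks whether a given RCAP instance has a feasible solution. We call an instance *plain* if all speeds are equal, every type may be placed at every station, there is a single incident type which every vessel can handle, and there is a single water state in which every station-type pair is usable.

In a plain instance the first two conditions of (1) always hold. Say that $M$ *covers* zone $r$ if $(M(j),j,r)\in S$ for some occupied station $j$. A plain instance is then feasible exactly when some allocation covers all zones, since $u$ only has to name such a station for each zone.

**Lemma 2.** *Feasibility has a polynomially checkable certificate, so f-RCAP $\in\mathcal{NP}$.*

*Proof.* The tables of $M$ and $u$ have $m+fz|\mathcal U|$ entries, which is polynomial in the input size. We check $M$ against $C$ and the bounds $a_i$, and each entry of $u$ against (1). ∎

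For hardness we use Cook's theorem ([6], see also [7, Theorem 2.1]): the problem SAT of deciding whether a Boolean formula in conjunctive normal form is satisfiable is NP-complete under polynomial-time many-one reductions.

**Lemma 3.** *SAT reduces in polynomial time to the f-RCAP on plain instances with two vessel types and $m$ vessels of each type.*

*Proof.* Let $\varphi$ have variables $x_1,\dots,x_m$ and clauses $K_1,\dots,K_z$. Take the plain instance with $m$ stations, $z$ zones, two vessel types called $\mathsf{true}$ and $\mathsf{false}$ with $m$ vessels each, and

$$S=\{(\mathsf{true},j,r): x_j\in K_r\}\ \cup\ \{(\mathsf{false},j,r): \neg x_j\in K_r\}.$$

This instance can be written down in polynomial time.

Either type suffices to fill all stations, so the allocations $M$ are exactly the partial truth assignments $x_j\mapsto M(j)$. By the definition of $S$,

$$M\text{ covers zone } r\iff M\text{ makes a literal of }K_r\text{ true}.$$

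Thus a satisfying assignment of $\varphi$ is an allocation covering all zones. Conversely, an allocation covering all zones satisfies $\varphi$, however the unassigned variables are set. ∎

**Theorem 4** ([1, Theorem 4]). *The f-RCAP is NP-complete. It remains so with two vessel types of equal speed, no vessel-station incompatibilities, one incident type and one water state.*

*Proof.* Lemma 2 gives membership. Lemma 3 and Cook's theorem give hardness. ∎

The formal model of [1] allows empty stations, while its introduction asks for a vessel in every harbour. The proof holds under both conventions, because a satisfying assignment occupies every station.

**Corollary 5.** *Under the same restrictions, the optimization problem RCAP is NP-hard.*

*Proof.* An algorithm that returns an optimal solution or reports infeasibility decides the f-RCAP. ∎

Hardness is also stated in [1] for vessels that do not differ in reach. This variant is not needed for Theorem 4, but it follows by the textbook device of giving each literal its own site. Here we use that stations may stay empty.

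**Corollary 6.** *The f-RCAP is NP-complete on plain instances with a single vessel type.*

*Proof.* Take an instance from Lemma 3 and split each station $j$ into two stations $(\mathsf{true},j)$ and $(\mathsf{false},j)$. Provide $m$ vessels of one type, which reaches zone $r$ from station $(i,j)$ exactly when $(i,j,r)\in S$. For each $j$, add a zone that is reached from precisely the two copies of $j$.

There are $m$ vessels and $m$ disjoint pairs of stations. Hence an allocation covers all new zones if and only if it occupies exactly one station of each pair, that is, if it describes a truth assignment. It then covers all old zones if and only if this assignment satisfies $\varphi$. The construction is polynomial, and Lemma 2 gives membership. ∎

Dividing this fleet into two types with the same reach and arbitrary speeds does not affect feasibility. So both the f-RCAP and the RCAP are also NP-hard for two types of equal reach. Moreover, reach in Corollary 6 can be expressed by a numerical range: put reachable zones at distance $1$, all others at distance $2$, and let the range be $1$.

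## 5. Discussion

Table 1 compares the two proofs of Theorem 4.

| | Mucke et al. [1] | Lemma 3 |
|---|---|---|
| starting problem | X3C | SAT |
| further reductions needed after Cook's theorem | y | n |
| fleet size encodes a cardinality bound | y | n |
| filler vessels | y | n |
| counting argument | y | n |

*Table 1: Ingredients of the two reductions (y = yes, n = no).*

The reduction in [1] is itself short, but it relies on the hardness of X3C. The standard proof of that fact [7, Section 3.1] starts from Cook's theorem and passes through 3-SAT and 3-Dimensional Matching, with components for truth setting, satisfaction testing and garbage collection. Lemma 3 replaces this entire chain, together with the final step to the RCAP, by one definition of $S$.

The two proofs also point to different sources of difficulty. The instances of [1] become easy once the fleet is unlimited, because the useful type can then be placed everywhere. In Lemma 3 the fleet bounds never restrict anything, and the difficulty comes from two types reaching different zones from the same station. If reach is determined by numerical ranges, a fleet bound as in Corollary 6 is needed: a plain instance with an unlimited fleet is then decided by placing the type of longest range at every station.

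## 6. Conclusion

With two vessel types and enough vessels, plain rescue craft allocation is the satisfiability problem in different words. This gives the NP-completeness theorem of [1] directly from Cook's theorem, with all of its restrictions in place.

### 6.1. Further research

Both reductions choose the set $S$ freely, as the model permits. In practice, stations lie along a coast and reach depends on sailing distance. It would be useful to know which geometric assumptions of this kind make the problem tractable when tides are present.
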